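\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\start}{\mathit{start}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\Guard}{\mathsf{Guard}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\Second}{\mathsf{Second}}
\newcommand{\Audit}{\mathsf{Audit}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\State}{\mathsf{State}}
\newcommand{\Leave}{\mathsf{Leave}}

\title{Armstrong's Axioms and the Limits of Team Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deuser and Naumov proved that Armstrong's axioms describe navigability by one agent with perfect recall. This paper considers teams whose members act on private observations. Under perfect recall, five axioms are complete for formulae in which every coalition has at most two members, and they are incomplete for three agents. For eight agents there is no recursively enumerable axiomatization at all. With the views and the agents' indistinguishability relations given as part of the input, validity is $\Sigma^1_2$-complete, and validity in finite systems is $\Pi^0_2$-complete. Both lower bounds hold for implications between unnested navigability statements in which every premise involves at most one agent. For memoryless strategies, in contrast, four axioms are complete for any number of agents.
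\end{abstract}

\section{Introduction}

Large plans are built out of small ones. Deuser and Naumov~\cite{dn18} determined exactly how a single agent with imperfect information can do this. They write $A\rhd B$ if the agent has a strategy that leads from every view in set $A$ to a view in set $B$. If she has perfect recall, then the laws of this relation are Armstrong's axioms~\cite{a74}: Reflexivity, Augmentation, and Transitivity. If she has no memory, then Transitivity is lost.

Many systems are steered by several agents, each with her own sensors. Suppose that a tug can bring a ship from the open sea to a buoy. A docking computer has a procedure that brings the ship from the buoy to the dock, as long as it is started at the buoy and is not restarted. The computer cannot tell the buoy from a decoy, and nothing is promised about how long either leg takes or what the ship passes on the way. If the computer keeps restarting the procedure, then decoys after the buoy ruin it. If it ever stops restarting, then the buoy might still lie ahead. So the two abilities do not compose, although both agents remember everything. Which abilities of a team do compose?

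\subsubsection*{Universal Properties of Team Navigability}
We write $A\rhd_C B$ if coalition $C$ can navigate from $A$ to $B$ whatever the other agents do. Here $A$ and $B$ are sets of views, and an individual agent may be unable to tell some views apart. Coalition $C$ may be empty, in which case the statement says that $B$ is inevitable after $A$. As in~\cite{dn18}, formulae are Boolean combinations of such statements. We prove the following.

\begin{enumerate}
\item Under perfect recall, five axioms are sound, and they are complete for formulae whose coalitions have at most two members (Theorems~\ref{soundness} and~\ref{two}). They are incomplete for three agents (Theorem~\ref{three}).
\item Under perfect recall and with eight agents, validity is $\Sigma^1_2$-complete, and validity in finite systems is $\Pi^0_2$-complete (Theorem~\ref{main}). The views and the relations between them are part of the input. Hence no recursively enumerable proof system captures either notion of validity. This is the main result.
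\item For memoryless strategies, four axioms are sound and complete for any number of agents (Theorem~\ref{memoryless}).
\end{enumerate}

Thus the picture in~\cite{dn18} is reversed for large teams: it is the memoryless agents who obey a close relative of Armstrong's axioms. We do not determine whether the perfect recall logic is decidable for three to seven agents.

The difficulty in the main result is that the language says so little. It has no nesting, no next-step operator, and no way to restrict intermediate views. While a plan runs, the system may show the agents any finite sequence of views. It therefore seems impossible to make the system follow a computation. The proof has the team enforce the computation. An agent can start a plan on a guess, without knowing whether she is in its starting set. If her guess was right, her teammates can force the system to tell her so, and she then stays with the plan. In this way the team wins whenever the system departs from the computation.

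\subsubsection*{Literature Review}
The closest works are~\cite{dn18} and its single-agent sequels on intermediate constraints~\cite{dn17} and bounded recall~\cite{dn20}. Our canonical systems borrow from~\cite{dn18} the idea of using navigability statements as instructions. Complete logics of coalition power in one step were given by Pauly~\cite{p02} and, with imperfect information and perfect recall, by Naumov and Tao~\cite{nt18}. Fervari, Herzig, Li, and Wang~\cite{fhlw17} axiomatized multi-step know-how of one agent. Liu and Wang~\cite{lw25} extended this to groups whose strategies act on pooled information. Our agents do not pool their information.

Deciding whether a team with private observations can win a \emph{given} game is known to be undecidable~\cite{pr79,pr90,dt11}; see also Janin~\cite{j07} on high undecidability. Lemma~\ref{games} is a result of this kind, proved here in the special form that we need. It uses the consistency test of two-prover protocols~\cite{frs94}. Such results do not by themselves say anything about the laws of navigability: those games are undecidable for two players, while our two-agent logic is decidable. The new step is the passage from games to implications between navigability statements.

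Several ingredients have other precedents. Starting plans on a guess is a form of hat guessing~\cite{bhkl08}. The side condition of our Relay axiom is akin to the role of common knowledge in simultaneous action~\cite{hm90}. The proof of Theorem~\ref{two} uses an argument in the style of locking sequences~\cite{bb75}.

\subsubsection*{Paper Outline}
Section~\ref{sec syntax} gives the definitions. Section~\ref{sec recall} reduces perfect recall entailment to a scheduling problem and treats two and three agents. Section~\ref{sec eight} proves the main result. Section~\ref{sec memoryless} treats memoryless strategies.

\section{Syntax and Semantics}\label{sec syntax}

\begin{definition}
A \emph{frame} consists of a finite set $N$ of agents, a finite nonempty set $V$ of views, and an equivalence relation $\sim_a$ on $V$ for each $a\in N$. Let $V_\bot=V\cup\{\bot\}$, where the new symbol $\bot$ is $\sim_a$-equivalent only to itself.
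\end{definition}

\begin{definition}
An \emph{atom} is an expression $A\rhd_C B$, where $A,B\subseteq V$, $B\ne\varnothing$, and $C\subseteq N$. A \emph{formula} is a Boolean combination of atoms.
\end{definition}

The starting set, coalition, and target of an atom $p$ are denoted by $A_p$, $C_p$, and $B_p$. We often omit braces around singletons.

\begin{definition}
A \emph{transition system} over a frame is a tuple $(S,\nu,\{\approx_a\}_{a\in N},I,\Delta)$, where
\begin{enumerate}
\item $S$ is a set of states and $\nu$ is a function from $S$ to $V_\bot$,
\item $\approx_a$ is an equivalence relation on $S$ such that $w\approx_a w'$ implies $\nu(w)\sim_a\nu(w')$, and the converse holds whenever $\nu(w)\ne\bot$,
\item $I$ is a nonempty set of instructions,
\item $\Delta$ maps $S\times I^N$ to nonempty subsets of $S$.
\end{enumerate}
The system is \emph{finite} if $S$ is finite.
\end{definition}

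As in~\cite{dn18}, some states may have no view. These are the states labeled $\bot$.

\begin{definition}
A \emph{recall strategy} of agent $a$ maps nonempty finite sequences of $\approx_a$-classes to $I$. It is \emph{memoryless} if it depends only on the last class. Given strategies of the members of $C$, a \emph{path} under them is an infinite sequence $w_0,w_1,\dots$ such that, for each $t$, we have $w_{t+1}\in\Delta(w_t,\iota)$ for some $\iota\in I^N$ that agrees with these strategies on $w_0,\dots,w_t$.
\end{definition}

An agent can reconstruct her own past instructions from her strategy. She does not observe those of the others.

\begin{definition}
$T\vDash A\rhd_C B$ if the members of $C$ have strategies such that every path under them with $\nu(w_0)\in A$ has $\nu(w_t)\in B$ for some $t\ge 0$.
\end{definition}

Strategies are recall strategies until Section~\ref{sec memoryless}. A formula is \emph{valid} if it is true in all systems over its frame. For a set of atoms $X$, we write $X\vDash p$ if $p$ is true in every system that satisfies $X$, and $X\vDash_{\rm fin}p$ if this holds for every finite system. A frame has finitely many atoms, so $X$ is always finite.

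\section{Navigation with Recall Strategies}\label{sec recall}

\subsubsection*{Schedules}
Fix a set of atoms $X$, and think of each of them as a plan that the agents may run. A \emph{word} is a nonempty sequence $v_0v_1\dots$ of elements of $V_\bot$.

\begin{definition}
A \emph{schedule} for coalition $C$ gives each $a\in C$ a function from finite words to $X\cup\{\keep\}$ that takes equal values on letterwise $\sim_a$-equivalent words. According to its value on $v_0\dots v_t$, we say that at time $t$ agent $a$ \emph{names} an atom or \emph{keeps}. Agents outside $C$ always keep.
\end{definition}

\begin{definition}
Atom $p\in X$ is \emph{launched} at time $t$ if $v_t\in A_p\setminus B_p$ and all members of $C_p$ name $p$ at time $t$. The launch is \emph{alive} at time $t'\ge t$ if, whenever $t<r\le t'$, we have $v_r\notin B_p$ and all members of $C_p$ keep at time $r$. It is \emph{$d$-long} if it is alive at time $t+d$. It is \emph{$\infty$-long}, or \emph{permanent}, if it is alive at all times $t'\ge t$.
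\end{definition}

An atom with the empty coalition is launched without anyone naming it.

\begin{definition}
Let $1\le d\le\infty$. A schedule for $C$ \emph{$d$-wins} atom $E\rhd_C G$ if every infinite word with $v_0\in E$ contains a view from $G$ or has a $d$-long launch.
\end{definition}

\begin{lemma}\label{run schedule}
Let $T$ satisfy $X$. If some schedule $\infty$-wins an atom, then the atom is true in $T$. If $T$ is finite, then the same holds with some finite $d$ in place of $\infty$.
\end{lemma}
\begin{proof}
Fix strategies that witness each $p\in X$. Each agent can evaluate her part of the schedule on the views of a path. Whenever she names an atom $p$ whose coalition contains her, she starts her strategy for $p$ afresh and follows it while she keeps. A permanent launch of $p$ would give a path under the strategies for $p$ that starts in $A_p$ and avoids $B_p$. So there is no such launch, and every path from the starting set of the given atom visits its target. If $T$ is finite, then by K\"onig's lemma there is a $d$ such that the strategies for each $p$ lead from $A_p$ to $B_p$ within $d$ steps. Then no launch is $d$-long.
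\end{proof}

For the converse, we build a system that honors the atoms in $X$ and promises nothing else. It records pending obligations with hidden deadlines.

\begin{definition}\label{canonical}
System $T_d(X)$ has instructions $X\cup\{\keep\}$ and two kinds of states. A \emph{tour} state exists for each view and is labeled by it. These states form a cycle that is followed regardless of instructions. The other states are pairs $(v,O)$, labeled $v$, where $v\in V_\bot$ and $O$ is a partial function from $X$ to natural numbers not exceeding $d$. Two states are $\approx_a$-equivalent if their labels are $\sim_a$-equivalent.

Suppose that instructions $\iota$ are given in state $(v,O)$. An atom $p$ in the domain of $O$ \emph{survives} if $v\notin B_p$ and $\iota(a)=\keep$ for all $a\in C_p$. If $O(p)=0$ for some survivor $p$, then the system enters the tour. Otherwise, it may move to any $(v',O')$ such that
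\begin{enumerate}
\item $O'(p)=O(p)-1$ for each survivor $p$,
\item for any other $p$, the value $O'(p)$ is defined iff $v\in A_p\setminus B_p$ and $\iota(a)=p$ for all $a\in C_p$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{canonical lemma}
System $T_d(X)$ satisfies $X$. If $T_d(X)\vDash E\rhd_C G$, then some schedule $d$-wins $E\rhd_C G$.
\end{lemma}
\begin{proof}
To witness $p\in X$, the members of $C_p$ give instruction $p$ once and $\keep$ afterwards. Until $B_p$ is visited, the counter of $p$ decreases, so the path visits $B_p$ or enters the tour. The tour also visits $B_p$.

Strategies that witness $E\rhd_C G$ form a schedule. Suppose that a word starts in $E$, avoids $G$, and has no $d$-long launch. Follow this word from state $(v_0,\varnothing)$, with the agents outside $C$ giving instruction $\keep$. Every new counter comes from a launch. Set it to the number of later times at which that launch is alive. Then no survivor ever has counter zero, and we obtain a path that avoids $G$, a contradiction.
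\end{proof}

System $T_d(X)$ is finite when $d$ is finite. So the last two lemmas give the following.

\begin{lemma}\label{schedule lemma}
$X\vDash p$ iff some schedule $\infty$-wins $p$. Also, $X\vDash_{\rm fin}p$ iff for each finite $d$ some schedule $d$-wins $p$.\qed
\end{lemma}

\subsubsection*{Axioms}
Consider a nonempty finite family of atoms $A_j\rhd_{C_j}B$ with a common target, and let $A=\bigcup_j A_j$. The family is \emph{separated} if, for $i\ne j$ and $a\in C_i\cap C_j$, no view in $A_i$ is $\sim_a$-equivalent to a view in $A_j$. It is \emph{closed} if, for $a\in C_j$, every view that is $\sim_a$-equivalent to a view in $A_j$ belongs to $A\cup B$. Informally, in a separated family no agent is asked to start two plans at once. In a closed family, an agent starts a plan in vain only when the target is reached or another plan is started correctly.

The axioms are the propositional tautologies and the following:
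\begin{enumerate}
\item Reflexivity: $A\rhd_C B$, where $A\subseteq B$,
\item Augmentation: $A\rhd_C B\to(A\cup D)\rhd_C(B\cup D)$,
\item Monotonicity: $A\rhd_C B\to A'\rhd_{C'}B$, where $A'\subseteq A$ and $C\subseteq C'$,
\item Union: $\bigwedge_j (A_j\rhd_{C_j}B)\to A\rhd_C B$, for a separated family,
\item Relay: $\bigwedge_j (A_j\rhd_{C_j}B)\to\big(E\rhd_C(A\cup B)\to E\rhd_C B\big)$, for a separated closed family.
\end{enumerate}
In the last two axioms, $A=\bigcup_jA_j$ and $C_j\subseteq C$ for all $j$. We write $\vdash\phi$ if $\phi$ follows from the axioms by Modus Ponens. For a single agent who distinguishes all views, every family is closed, and Relay amounts to Armstrong's Transitivity.

\subsubsection*{Soundness}

\begin{theorem}\label{soundness}
If $\vdash\phi$, then $\phi$ is valid.
\end{theorem}
\begin{proof}
Any strategies witness Reflexivity, and the given strategies witness Augmentation and Monotonicity. Say that agent $a$ is \emph{called} by $j$ if $a\in C_j$ and the current view is $\sim_a$-equivalent to a view in $A_j$. She can observe this, and in a separated family she is called by at most one $j$. For Union, each agent runs the strategy of the atom that calls her in the initial state.

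For Relay, each agent follows her strategy for $E\rhd_C(A\cup B)$ until she is first called, and then switches for good to the strategy of the calling atom. The family is closed, so nobody switches before the path visits $A\cup B$. Thus the path does visit this set. If the first such view is in $A_j$, then all members of $C_j$ switch at that moment, and the path reaches $B$.
\end{proof}

\subsubsection*{Completeness for Two Agents}
Let $X$ be the set of atoms in a maximal consistent set of formulae. Suppose that $|C|\le2$ and $E\rhd_C G\notin X$, and fix a schedule for $C$. We will find a word that defeats it.

Choose a maximal set $G^*\supseteq G$ such that $E\rhd_C G^*\notin X$, and let $L=V_\bot\setminus G^*$. Until Theorem~\ref{two}, all words are over $L$. Call $p\in X$ \emph{final} if $C_p\subseteq C$ and $B_p\subseteq G^*$. If $p$ is final and $A'\subseteq A_p$, then $A'\rhd_{C_p}G^*\in X$ by Augmentation and Monotonicity.

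\begin{lemma}\label{no closed}
Consider a separated closed family of atoms from $X$ with target $G^*$ and coalitions included in $C$. All its starting sets are included in $G^*$.
\end{lemma}
\begin{proof}
Otherwise, let $A$ be their union. Then $E\rhd_C(A\cup G^*)\in X$ by the maximality of $G^*$, and so $E\rhd_C G^*\in X$ by Relay.
\end{proof}

In particular, a final atom with the empty coalition is never launched. Call a finite word \emph{clean} if it starts in $E$ and no launch of a final atom is alive at its end.

\begin{lemma}
A clean word exists.
\end{lemma}
\begin{proof}
Set $E\setminus G^*$ is nonempty by Reflexivity. For each final $p$, let $A'_p$ be the set of those $v\in E\setminus G^*$ for which $p$ is launched on the one-letter word $v$. The atoms $A'_p\rhd_{C_p}G^*$ form a separated family, because an agent acts in the same way on equivalent words. If the sets $A'_p$ covered $E\setminus G^*$, then Union, Augmentation, and Monotonicity would give $E\rhd_C G^*\in X$.
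\end{proof}

An agent $a\in C$ is \emph{frozen} at a word if she keeps at the end of every proper extension of it. This depends only on the $\sim_a$-classes of the letters, and it is inherited by extensions. A \emph{frozen launch} of a finite word is a launch of a final atom $p$ that is alive at the end of the word, with all members of $C_p$ frozen at that word. Fix a clean word $u$ with as many frozen agents as possible. The next lemma is the only place where $|C|\le 2$ is used.

\begin{lemma}\label{freeze}
If $w$ extends $u$ and some agent $a$ is frozen at $w$ but not at $u$, then $w$ has a frozen launch.
\end{lemma}
\begin{proof}
Suppose not. By the choice of $u$, no extension of $w$, including $w$ itself, is clean. Hence some final launch is alive at the end of $w$. Every such launch involves an agent who is not frozen, and this must be the other member $b$ of $C$. All later final launches have coalition $\{b\}$.

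Take a proper extension $w'v$ of $w$ at whose end $b$ names an atom $p$. This ends all earlier final launches. The same happens on $w'v'$ for each $v'\in L$ with $v'\sim_b v$. None of these words is clean. So $p$ is final, $C_p=\{b\}$, and the set $A'$ of all such $v'$ is included in $A_p$. The single atom $A'\rhd_b G^*$ now contradicts Lemma~\ref{no closed}.
\end{proof}

\begin{lemma}\label{no frozen}
No extension of $u$ has a frozen launch.
\end{lemma}
\begin{proof}
Suppose that, for some $n$, the set $W$ of extensions of $u$ that have length $n$ and a frozen launch is nonempty. Let $w\in W$ have a frozen launch of $p$ at time $t$, and let $a\in C_p$. Since $u$ is clean, position $t$ lies beyond $u$, and so $a$ is not frozen at $u$. Replace letter $w_t$ by any $\sim_a$-equivalent letter of $L$. Agent $a$ is still frozen at the resulting word $w'$, so $w'\in W$ by Lemma~\ref{freeze}. Draw an edge from $w$ to each such $w'$.

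Let $W_0$ be a strongly connected component of this finite graph that has no outgoing edges. Let $t$ be the least time of a frozen launch in any word of $W_0$. Edges inside $W_0$ change no position before $t$, so all words of $W_0$ agree before $t$. For each final $p$, let
$$A'_p=\{w_t\mid w\in W_0\text{ has a frozen launch of $p$ at time $t$}\}.$$
These sets are disjoint from $G^*$ and are not all empty. Because of the common prefix, the atoms $A'_p\rhd_{C_p}G^*$ form a separated family.

The family is also closed. Indeed, let $w$ witness $w_t\in A'_p$, and let $v\in L$ be different from $w_t$ and $\sim_a$-equivalent to it for some $a\in C_p$. Replacing $w_t$ by $v$ gives a word of $W_0$, from which there is a walk back to $w$. The first edge of this walk that changes position $t$ leaves a word with letter $v$ and a frozen launch at time $t$. Hence $v\in A'_{p'}$ for some $p'$. This contradicts Lemma~\ref{no closed}.
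\end{proof}

\begin{theorem}\label{two}
If $\phi$ is valid and every coalition in $\phi$ has at most two members, then $\vdash\phi$.
\end{theorem}
\begin{proof}
In the setting above, extend $u$ by repeating two operations forever. First, append all letters of $L$. Second, go through the final launches that are alive at this point and end each of them by an extension on which one of its agents names an atom. This is possible by Lemma~\ref{no frozen}. In the resulting word no final launch is permanent. No other launch is permanent either, because its target meets $L$. The word starts in $E$ and avoids $G$. Thus no schedule $\infty$-wins $E\rhd_C G$.

By Lemma~\ref{canonical lemma}, an atom with at most two agents is therefore true in $T_\infty(X)$ iff it belongs to $X$. If $\nvdash\phi$, apply this to a maximal consistent set that contains $\neg\phi$.
\end{proof}

A frame has finitely many atoms, so provability is a finite propositional question. Hence validity of such formulae is decidable.

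\subsubsection*{Three Agents}
The next example shows a way of combining plans that the axioms miss. It is also the core of the main construction.

There are three agents, called \emph{guards} and numbered modulo 3. The views are $\start$, $\goal$, one \emph{quiet} view, and two \emph{alarms} for each guard, one of type 1 and one of type 2. The quiet view has type 0. The \emph{own views} of a guard are the quiet view and her two alarms. She confuses these three views and recognizes all others. The premises are, for each guard $k$ and each $j\in\{0,1,2\}$,
\begin{align*}
\Guard_{k,j}:\quad&\{\text{own views of $k$ whose type is not $j$}\}\rhd_k\goal,\\
\Leave_k:\quad&\{\text{alarms of $k$}\}\rhd_\varnothing\{\text{the quiet view and the alarms of the other guards}\},
\end{align*}
together with $\start\rhd_\varnothing\{\text{all alarms}\}$.

If every guard $k$ names $\Guard_{k,0}$ at each own view, then any alarm launches a plan that leads to the goal. However, the guard who launched it does not know this, and she would abandon it at the next quiet view. The following protocol lets the other two guards protect her. To \emph{retire} means to keep forever after.

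\begin{definition}\label{protocol}
Guard $k$ begins by \emph{watching}: she names $\Guard_{k,0}$ at each own view. At the first alarm of another guard $i$, she stops watching and proceeds as follows.
\begin{enumerate}
\item If $k=i+1$, she names $\Guard_{k,1}$ at her next own view and retires.
\item If $k=i+2$, she waits for an own view or an alarm of guard $i+1$. At an own view, she names $\Guard_{k,0}$ and retires. At such an alarm of type 2, she retires at once. After such an alarm of type 1, she names $\Guard_{k,2}$ at her next own view and retires.
\end{enumerate}
At all other times she keeps.
\end{definition}

If the first alarm of a word belongs to guard $i$, call guard $i+1$ the \emph{blocker} until an alarm of hers of type 1 occurs, and call guard $i+2$ the blocker afterwards. The hypothesis about the blocker in the next lemma holds trivially here. It will matter in Section~\ref{sec eight}.

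\begin{lemma}\label{alarm}
Let an infinite word avoid $\goal$ and contain an alarm. Suppose that the first quiet view after the first alarm, if there is one, is an own view of the blocker. Then the protocol produces a permanent launch.
\end{lemma}
\begin{proof}
We disregard views that are neither quiet nor alarms. Let the first alarm belong to guard $i$. It launches $\Leave_i$, and this launch is permanent unless a view other than her alarms follows. Until then she launches $\Guard_{i,0}$ at each of her alarms, so she holds a live launch.

Consider the first other view. If it is quiet or is an alarm of $i+1$ of type 2, then guard $i+1$ launches and retires. If it is an alarm of $i+2$, then guard $i+2$ launches and retires. Each of these launches is permanent. The remaining case is an alarm of $i+1$ of type 1.

This is the first alarm that guard $i$ notices, so she now follows item 2, with $i+1$ in place of $i$. Her launch stays alive while only alarms of $i+1$ occur, and it is permanent if nothing else occurs. Otherwise, consider the next other view.
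\begin{itemize}
\item If it is quiet or is an alarm of $i+2$ of type 1, then guard $i+2$ launches and retires.
\item If it is an alarm of $i$, then guard $i$ launches again and retires.
\item If it is an alarm of $i+2$ of type 2, then guard $i$ retires with her old launch alive.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{three}
The implication from the above premises to $\start\rhd_N\goal$ is valid but not provable.
\end{theorem}
\begin{proof}
If a word that begins with $\start$ has no alarm, then the last premise has a permanent launch. So validity follows from Lemmas~\ref{alarm} and~\ref{schedule lemma}.

Declare an atom $A\rhd_C B$ true if $B\ne\{\goal\}$, or if one can choose one premise $\Guard_{k,j}$ for each $k\in C$ so that their starting sets cover $A\setminus\{\goal\}$. The premises are true and the conclusion is false. Reflexivity, Augmentation, and Monotonicity are clearly true.

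Take a separated family of true atoms $A_j\rhd_{C_j}\goal$, and let $A=\bigcup_j A_j$. Let $K$ be the set of guards $k$ who have an own view in some $A_j$ with $k\in C_j$. This $j$ is unique for each $k\in K$. Give her the premise chosen for her in that atom. These choices cover $A\setminus\{\goal\}$, so Union is true. They cover at most $2|K|$ views. If the family is closed and $K\ne\varnothing$, then $A$ contains all $2|K|+1$ own views of the guards in $K$, which is impossible. So for a closed family $A\subseteq\{\goal\}$, and Relay is true.
\end{proof}

\section{Navigation by Eight Agents with Recall Strategies}\label{sec eight}

\subsubsection*{Games}
A \emph{game} is a deterministic finite automaton with states $Q$, initial state $q_0$, and alphabet $\Sigma_1\times\Sigma_2\times\Gamma_1\times\Gamma_2$. At each step, player $i\in\{1,2\}$ receives an input from $\Sigma_i$ and gives an output from $\Gamma_i$. Her strategy is a function $f_i:\Sigma_i^+\to\Gamma_i$. It is \emph{steady} if its value does not change when a letter of its argument is duplicated in place. A pair of strategies and an infinite sequence of inputs determine a run. For $1\le d\le\infty$, the pair \emph{$d$-wins} if every run has $d$ consecutive steps that do not change the state. For $d=\infty$, this means that every run is eventually constant.

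We use two standard normal forms~\cite{r67}. A set $Z\subseteq\mathbb N$ is $\Sigma^1_2$ iff there are trees of finite sequences of numbers, computable uniformly from $e$ and an oracle $Y\subseteq\mathbb N$, such that $e\in Z$ exactly when for some $Y$ the tree has no infinite branch. A set $Z$ is $\Pi^0_2$ iff from $e$ one can compute a nonhalting register machine that starts with empty registers, never decrements its first register, and increments it infinitely often exactly when $e\in Z$.

\begin{lemma}\label{games}
\begin{enumerate}
\item For each $\Sigma^1_2$ set $Z$, one can compute from $e$ a game such that a steady pair $\infty$-wins if $e\in Z$, and no pair $\infty$-wins if $e\notin Z$.
\item For each $\Pi^0_2$ set $Z$, one can compute from $e$ a game such that a steady pair $d$-wins for all finite $d$ if $e\in Z$, and for some finite $d$ no pair $d$-wins if $e\notin Z$.
\end{enumerate}
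\end{lemma}
\begin{proof}
We first associate a game with any sentence $\psi=\forall x_1\dots x_n\,\chi$ about $\mathbb N$. Here $\chi$ is a Boolean combination of formulae $x_i=0$, $x_j=x_i+1$, and $P(x_{i_1},\dots,x_{i_r})$. The relation symbols $P$ have arities between 1 and some $\ell$, and they include a binary symbol $R$.

\emph{The game.} An input consists of a clock bit and a set of marks. The marks of player 1 are $x_1,\dots,x_n,\bullet$, and those of player 2 are $y_1,\dots,y_\ell$. The automaton may \emph{accept}, by entering a state that it never leaves, or \emph{reject}, by entering a cycle of two states. It accepts if the two clock bits differ. Otherwise, the \emph{date} of a step is the number of changes of the clock bit so far. The \emph{value} of a variable is the date of its first occurrence. A date is \emph{flagged} if $\bullet$ occurs during it, and the first such step of that date is a \emph{flagging step}.

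Player 1 outputs truth values for the relational subformulae of $\chi$, and a bit ``stop''. Player 2 outputs one bit for each relation symbol. Her \emph{answer} on an $r$-ary symbol is its bit at the first step by which $y_1,\dots,y_r$ have all occurred. The automaton performs two tests, in this order.
\begin{enumerate}
\item[(a)] At the first step by which $x_1,\dots,x_n$ have all occurred, it rejects if their values, together with the truth values given by player 1, falsify $\chi$. It also rejects if, for some subformula $P(x_{i_1},\dots,x_{i_r})$, the variables $y_1,\dots,y_r$ have occurred with the values of $x_{i_1},\dots,x_{i_r}$ and the answer on $P$ differs from the truth value given by player 1.
\item[(b)] Suppose that player 1 says ``stop'' at the flagging step of a date $t$, and that $s$ is the preceding flagged date. The automaton rejects if $y_1,y_2$ have occurred with values $s,t$ and the answer on $R$ is ``true''. Otherwise it accepts.
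\end{enumerate}
Before a verdict, the state stores which variables have occurred; which values are zero, equal, consecutive, or equal to the last flagged date; the answers so far; and whether the number of flagged dates is zero, odd, or positive and even. To update this, it stores a list of recent events: the first occurrences and flags of the current and the preceding date, and an entry during date 0. It stores the clock bit only when this list is nonempty, since otherwise it need not notice a change of date. Hence, before a verdict, \emph{the state changes at every flagging step, and it changes a bounded number of times in any interval without a flagging step}.

\emph{From a model to strategies.} Given a model of $\psi$, let the players report the truth about the values of their variables, and let player 1 say ``stop'' when the last two flagged dates are not related by $R$. These \emph{truthful} strategies are steady and are never rejected. In a run that is not accepted, any two consecutive flagged dates are related by $R$.

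\emph{From strategies to a model.} Take any pair of strategies. Use only inputs whose clock bits are $0,1,0,1,\dots$ for both players. Define $P(n_1,\dots,n_r)$ to be the answer on $P$ when each $y_j$, for $j\le r$, occurs just at date $n_j$ and player 2 receives no other marks. Let $K\subseteq\mathbb N$ be such that no input whose set of flagged dates is $K$ is rejected. Let $t_K$ be the least $t\in K$ that has a predecessor $s$ in $K$ with $\neg R(s,t)$, or $\infty$ if there is none. We claim that
\begin{quote}
$(*)$\quad on these inputs acceptance can happen only at a date $t\ge t_K$, and $\chi$ holds for all tuples of numbers not exceeding $t_K$.
\end{quote}
Suppose that test (b) accepts at dates $s,t$. Change the input of player 2 to $y_1=s$ and $y_2=t$. Player 1 still stops for the first time at $t$, and the run is not rejected. So $\neg R(s,t)$, and $t\ge t_K$. Next, give player 1 a tuple of numbers not exceeding $t_K$. Test (a) is performed and passed whichever subformula's arguments we give to player 2. So the truth values given by player 1 are the correct ones, and they satisfy $\chi$. This proves $(*)$.

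\emph{Part 1.} Code finite sequences so that proper extensions have larger codes. Let $R^Y$ relate the code of each node of the tree for $e$ and $Y$ to the codes of its children. Take a register machine with oracle $Y$ that halts on $(s,t)$ iff $R^Y(s,t)$. Sentence $\psi$ has a unary symbol for $Y$ and, for each program line, a symbol whose arguments are $s$, $t$, and the registers. Its clauses say that the initial configurations hold, that the configurations that hold are closed under the steps of the machine, and that a halting configuration implies $R(s,t)$. Each clause is a universal implication of the permitted form. Every model has $R\supseteq R^Y$, and every $Y$ extends to a model with $R=R^Y$.

If $e\in Z$, take such a model in which $R$ has no infinite chain. Under the truthful strategies every run is accepted or has finitely many flags, so they $\infty$-win. Conversely, let a pair $\infty$-win. No run is rejected, so $(*)$ with $K=\varnothing$ shows that the pair defines a model of $\psi$. If $e\notin Z$, then this model has an infinite increasing $R$-chain $K$, and $t_K=\infty$. By $(*)$, an input with flags $K$ is never accepted. Its run changes state infinitely often, a contradiction.

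\emph{Part 2.} Let $c(s)$ be the first register of the machine for $e$ after $s$ steps. The clauses of $\psi$ generate the configurations of the machine with their step numbers, generate the graph of addition from zero and successor, and derive $R(s,s+c(s)+1)$ for each $s$. Registers are at most $s$ after $s$ steps. So each fact $R(s,t)$ of this form has a derivation that uses only numbers up to $t$.

If $e\in Z$, use the truthful strategies for the least model. A run that is not accepted has finitely many flags, or else the gaps between its flags tend to infinity. So the pair $d$-wins for all finite $d$. If $e\notin Z$, let $K$ be the orbit of $0$ under $s\mapsto s+c(s)+1$, and let $d$ exceed all its gaps. Suppose that a pair $d$-wins. Then every input with flags $K$ is accepted, and so none is rejected. By $(*)$, date $t_K$ is finite and $\chi$ holds up to $t_K$. This forces $R(s,t_K)$ for the predecessor $s$ of $t_K$ in $K$, contrary to the definition of $t_K$.
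\end{proof}

\subsubsection*{The Frame and the Premises}
Fix a game. We construct a frame and a set of premises $X$ whose schedules for $\start\rhd_N\goal$ correspond to strategies in the game. The eight agents are three \emph{guards}, two \emph{pilots}, an \emph{auditor}, and two \emph{players}. The last three are called \emph{workers}.

The workers will launch a plan whenever the system misreports the state of the automaton or an output. The guards and the pilots will make sure that such a launch is not lost. They must also be too weak to win on their own, and this is the purpose of the prime numbers below.

A \emph{move} is a tuple $(q,\sigma_1,\sigma_2,\gamma_1,\gamma_2,\varepsilon)$ in $Q\times\Sigma_1\times\Sigma_2\times\Gamma_1\times\Gamma_2\times\{\text{real},\text{mock}\}$. Its \emph{source} is $q$, and its \emph{destination} is the state that follows $q$ on letter $(\sigma_1,\sigma_2,\gamma_1,\gamma_2)$. A \emph{room} is a move or the extra symbol $\circ$. Assign distinct primes $n_\mu$ to all rooms $\mu$ and to one more symbol $\mu=\star$. A \emph{key} is a pair $(\mu,r)$, where $r$ is a residue modulo $n_\mu$.

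\begin{definition}
The views are $\start$, $\goal$, and the following \emph{room views} for each room $m$:
\begin{enumerate}
\item for each guard, an alarm of type 1 and an alarm of type 2,
\item the quiet views $(m,r,s,\kappa)$, where $r$ is a residue modulo $n_m$, $s\in\{0,1\}$ is the \emph{side} of the view, and $\kappa$ is a key. They have type 0.
\end{enumerate}
Guard 0 has side 0, and guards 1 and 2 have side 1. The own views of a guard are her alarms and the quiet views of her side.
\end{definition}

\begin{definition}
All agents recognize $\start$ and $\goal$. A guard always sees the room. Within a room, her classes are the set of her own views, the set of quiet views of the other side, and each single alarm of another guard. The other agents recognize each alarm. Of a quiet view $(m,r,s,\kappa)$ they see only the following:
\begin{enumerate}
\item the first pilot sees the key $(m,r)$, and the second pilot sees the key $(m,r+s)$,
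\item the auditor sees the room, except for the component $\varepsilon$ of a move,
\item player $i$ sees whether $m$ is a real move and, if so, its component $\sigma_i$.
\end{enumerate}
\end{definition}

\begin{definition}
Set $X$ contains the following atoms with target $\{\goal\}$.
\begin{center}
\begin{tabular}{lll}
atom & agent & starting set\\\hline
$\Guard_{k,j}$ & guard $k$ & her own views whose type is not $j$\\
$\First_\lambda$ & first pilot & quiet views $(m,r,s,\kappa)$ with $\kappa\ne\lambda$\\
$\Second_{(\mu,y)}$ & second pilot & quiet views $(m,r,s,\kappa)$ with $m\ne\mu$ and $\kappa=(\mu,y-s)$\\
$\Audit_\varepsilon$ & auditor & quiet views of moves with last component $\varepsilon$\\
$\Play_{i,\gamma}$ & player $i$ & quiet views of real moves with $\gamma_i\ne\gamma$
\end{tabular}
\end{center}
Here $\lambda$ and $(\mu,y)$ range over keys, and $\gamma$ ranges over $\Gamma_i$. Set $X$ also contains the following atoms with the empty coalition.
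\begin{enumerate}
\item $\State_q$, for $q\in Q$. Its starting set consists of the quiet views of real moves with destination $q$, and of $\start$ if $q=q_0$. Its target consists of all views of moves with source $q$ that are not in its starting set.
\item $\Leave_\beta$, where $\beta$ is the set of all alarms of one guard or the set of all quiet views of one move. Its starting set is $\beta$, and its target consists of all room views outside $\beta$.
\end{enumerate}
\end{definition}

In the rest of this section, schedules are for the coalition $N$ of all eight agents, and winning refers to the atom $\start\rhd_N\goal$.

\subsubsection*{From Strategies to Schedules}

\begin{lemma}\label{steer}
If the pilots name $\First_{(\mu,y)}$ and $\Second_{(\mu,y+s)}$ at a quiet view of side $s$ in a room other than $\mu$, then one of them launches.
\end{lemma}
\begin{proof}
The first pilot launches if $\kappa\ne(\mu,y)$, and the second launches if $\kappa=(\mu,y)$.
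\end{proof}

\begin{lemma}\label{forward}
If a steady pair $(f_1,f_2)$ $d$-wins the game, then some schedule $d$-wins.
\end{lemma}
\begin{proof}
All agents keep except where we say otherwise, and they disregard views that are not room views.

\emph{The workers} retire at the first alarm. Until then they act as follows. At a quiet view of a real move, player $i$ names $\Play_{i,\gamma}$, where $\gamma$ is the value of $f_i$ on all inputs that she has seen, including the present one. The auditor maintains a \emph{current state}, initially $q_0$. Suppose that she sees a quiet view of a move. If it is equivalent for her to the preceding room view, we call it a \emph{repetition}, and she names the same atom again. Otherwise, if its source is the current state, she names $\Audit_{\rm mock}$ and makes its destination the current state. If its source is another state, she names $\Audit_{\rm real}$.

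Call an occurrence of a quiet view \emph{faulty} if a worker would launch there, had all room views so far been quiet. This depends only on the sequence of rooms, which the guards and the pilots see. An \emph{incident} is an alarm or a faulty quiet view. The pilots recognize all incidents.

\emph{The guards} follow Definition~\ref{protocol}, with one addition. If a watching guard sees a faulty quiet view of the other side, in room $m$, then she abandons the protocol, names $\Guard_{k,1}$ at her first own view outside room $m$, and retires.

\emph{The pilots} act once and retire. If the first incident is an alarm, then at the next quiet view they name $\First_{(\star,0)}$ and $\Second_{(\star,s)}$, where $s$ is the side opposite to that of the blocker. If the first incident is a quiet view $(m,r,s,\kappa)$, then at the next quiet view outside room $m$ they name $\First_{(m,r)}$ and $\Second_{(m,r+s)}$. Each pilot uses only the key that she saw.

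Consider an infinite word that begins with $\start$ and avoids $\goal$.

\emph{Case I: there is no incident.} All room views are quiet and no worker launches. So a move that is not a repetition is real iff its source is the current state, and a repetition is in the same room as its predecessor. Call the real moves that are not repetitions \emph{steps}. No player launches and the strategies are steady, so the steps form a finite or infinite run under $(f_1,f_2)$.

Atom $\State_{q_0}$ is launched at time 0, and $\State_q$ is launched whenever the current state changes to $q$. While the current state is $q$, every mock move has a source other than $q$, and every real repetition has destination $q$. So this launch stays alive until a step changes the state. If the run is finite, then the last such launch is permanent. Otherwise one of them is $d$-long, because the pair $d$-wins.

\emph{Case II: the first incident is an alarm}, of guard $i$. If the next quiet view is not on the side of the blocker, then a pilot launches by Lemma~\ref{steer} and retires. Otherwise the proof of Lemma~\ref{alarm} applies as it stands. The addition to the protocol does not interfere. It can affect only guard $i$, only while she is watching, and only from the next quiet view on, at which guard $i+1$ then launches and retires.

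\emph{Case III: the first incident is a quiet view $(m,r,s,\kappa)$.} A worker launches there, so $m$ is a move. Let $\beta$ be the set of its quiet views. The launch of $\Leave_\beta$ is permanent unless a room view outside $\beta$ follows. Until then, the same worker launches the same atom at each view of $\beta$: the auditor by her rule for repetitions, and a player by steadiness. So this worker holds a live launch when the first room view outside $\beta$ arrives.

If that view is an alarm, then she retires, and her launch is permanent. Otherwise it is a quiet view of another room. If its side is $s$, then a pilot launches by Lemma~\ref{steer} and retires. If its side is $1-s$, then a guard of that side, who saw the faulty view, launches $\Guard_{k,1}$ and retires.
\end{proof}

\subsubsection*{From Schedules to Strategies}
Now fix an arbitrary schedule. A room view $v$ is \emph{open} after a finite word $h$ if no guard and no pilot launches at the end of $hv$.

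\begin{lemma}\label{open}
For each finite word $h$, each room $m$ has a quiet view $z$ such that no pilot launches at the end of $hz$. If a guard launches there, then one of her alarms in room $m$ is open after $h$. In particular, every room has a view that is open after $h$.
\end{lemma}
\begin{proof}
Suppose that a pilot launches at every quiet view of room $m$. For each residue $r$ modulo $n_m$, let $\alpha(r)$ be the key $\lambda$ such that the first pilot names $\First_\lambda$ on seeing $(m,r)$ after $h$. If she names no such atom, let $\alpha(r)$ be any key. She does not launch at $(m,r,s,\alpha(r))$, so the second pilot does. Hence, if $\alpha(r)=(\mu,y)$, then $\mu\ne m$, and the second pilot names $\Second_{(\mu,y+s)}$ on seeing $(m,r+s)$, for both values of $s$.

Comparing $(r,s)=(r,1)$ with $(r+1,0)$, we get $\alpha(r+1)=(\mu,y+1)$. Applying this $n_m$ times shows that $n_\mu$ divides $n_m$. But these are distinct primes.

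If guard $k$ launches at $z$, then on her own views of this room she names $\Guard_{k,j}$ with $j\ne0$. Her alarm of type $j$ is then open.
\end{proof}

Call a finite word \emph{spent} if the only launch alive at its end, if there is any, is a launch of some $\Leave_\beta$ made at its last position.

\begin{lemma}\label{escape}
A spent word has an infinite extension, with no new occurrence of $\goal$, in which no launch made at its last position or later is $2$-long.
\end{lemma}
\begin{proof}
Let $h$ be spent. If no launch is alive, append $\bot$ forever. Otherwise, let $\Leave_\beta$ be alive. It suffices to append one or two views of room $\circ$ so that the word is spent again, and then to repeat. In this room no worker launches and no atom $\State_q$ is launched.

If some view of room $\circ$ outside $\beta$ is open after $h$, append it. Otherwise, by Lemma~\ref{open}, set $\beta$ consists of the alarms of some guard $i$, one such alarm $e$ is open after $h$, and there is a quiet view $z$ at which guard $i$ alone launches after $h$.

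If some view $v$ of room $\circ$ outside $\beta$ is open after $he$, append $ev$. Otherwise, in the same way, guard $i$ names an atom on her own views after $he$, and one of her alarms $e'$ is open after $he$. In this case append $ze'$. View $z$ ends the launch of $\Leave_\beta$. Guard $i$ cannot distinguish $hze'$ from $hee'$. So at $e'$ she names an atom, which ends her launch made at $z$, and she makes no new launch. The word $hze'$ is spent.
\end{proof}

\begin{lemma}\label{backward}
Let $2\le d\le\infty$. If the schedule $d$-wins, then some pair of strategies $d$-wins the game.
\end{lemma}
\begin{proof}
On a word that consists of $\start$ followed by quiet views of real moves, player $i$ sees only her inputs. If she names $\Play_{i,\gamma}$ at its end, let $f_i$ map these inputs to $\gamma$. Otherwise, let $f_i$ map them to a fixed output. Suppose that some run under $(f_1,f_2)$ does not have $d$ consecutive steps without a change of state. Let $m_1,m_2,\dots$ be its steps, written as real moves, and let $q_t$ be the destination of $m_t$.

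We build a word that begins with $\start$ and has a quiet view of $m_t$ at each position $t\ge1$, for as long as this is possible without a launch by any agent. At position $t$ the only launches are then those of $\State_{q_t}$ and, for $t\ge 1$, of the atom $\Leave_\beta$ for $m_t$. If $q_t\ne q_{t-1}$, then the view at position $t$ is in the target of $\State_{q_{t-1}}$, and $m_t\ne m_{t-1}$. So each change of state ends all earlier launches, and no launch in this part of the word is $d$-long.

Suppose that the word has been built up to position $t-1$. Let $\overline m_t$ be the mock version of $m_t$. The auditor acts in the same way on all quiet views of these two rooms. If she names $\Audit_{\rm real}$, choose room $\overline m_t$. Otherwise choose room $m_t$. Append an open view of the chosen room, which exists by Lemma~\ref{open}. The auditor does not launch at this view, by the choice of the room. The players do not launch, by the definition of $f_1$ and $f_2$. So no agent launches.

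If the new view is a quiet view of $m_t$, continue. Otherwise, it is an alarm or a quiet view of a mock move, in a room with source $q_{t-1}$. It therefore ends all earlier launches, and the word is spent. Complete it by Lemma~\ref{escape}. In either case we obtain an infinite word that begins with $\start$, avoids $\goal$, and has no $d$-long launch, a contradiction.
\end{proof}

\subsubsection*{Non-Axiomatizability}

\begin{theorem}\label{main}
Fix any number of agents that is at least eight. Given a frame and a formula, it is $\Sigma^1_2$-complete to decide whether the formula is valid under recall strategies, and $\Pi^0_2$-complete to decide whether it is true in all finite systems. Both lower bounds hold for formulae $p_1\wedge\dots\wedge p_n\to p$, where $p,p_1,\dots,p_n$ are atoms and the coalition of each $p_j$ has at most one member. In particular, neither set of formulae has a recursively enumerable axiomatization.
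\end{theorem}
\begin{proof}
The frame and the set $X$ are computable from the game. Let $Z$ be a $\Sigma^1_2$ set, and take the game for $e$ from part 1 of Lemma~\ref{games}. By Lemmas~\ref{forward} and~\ref{backward}, $e\in Z$ iff some schedule $\infty$-wins. By Lemma~\ref{schedule lemma}, this holds iff $X\vDash\start\rhd_N\goal$. Part 2 of Lemma~\ref{games} reduces each $\Pi^0_2$ set to $\vDash_{\rm fin}$ in the same way. Additional agents can be left out of all coalitions.

For the upper bounds, first consider entailment of an atom. The statement that some schedule $\infty$-wins has the form ``there is a schedule such that for all infinite words an arithmetical condition holds''. So $\vDash$ is $\Sigma^1_2$. For finite $d$, by K\"onig's lemma, a schedule $d$-wins iff there is a length by which every word from the starting set has visited the target or exhibited a $d$-long launch. This is witnessed by a finite part of the schedule. So the existence of a $d$-winning schedule is $\Sigma^0_1$, and $\vDash_{\rm fin}$ is $\Pi^0_2$.

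Finally, a formula $\phi$ has a countermodel iff there is a set $X$ of its atoms such that $\phi$ is false when exactly these atoms are true, and $X$ entails no other atom of $\phi$. From left to right, take the atoms that are true in the countermodel. From right to left, use $T_\infty(X)$ and Lemmas~\ref{canonical lemma} and~\ref{schedule lemma}. For finite systems, use $T_d(X)$ with $d$ large enough for all the other atoms. So validity is a computable finite conjunction of finite disjunctions of entailments, and the upper bounds follow.
\end{proof}

\section{Navigation with Memoryless Strategies}\label{sec memoryless}

In this section all strategies are memoryless. Such a strategy never has to be started, so the difficulty with the buoy disappears.

\subsubsection*{Axioms}
We retain Reflexivity, Augmentation, and Monotonicity, and replace Union and Relay by
\begin{enumerate}
\item[4.] Disjoint Transitivity: $A\rhd_C B\to(B\rhd_D E\to A\rhd_{C\cup D}E)$, where $C\cap D=\varnothing$.
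\end{enumerate}
Disjointness of coalitions plays the role that disjointness of intermediate views plays in~\cite{dn17}.

\subsubsection*{Soundness and Completeness}

\begin{theorem}\label{memoryless}
For any frame, a formula is provable from these four axioms iff it is valid under memoryless strategies, and iff it is true under memoryless strategies in all finite systems.
\end{theorem}
\begin{proof}
The first three axioms are sound as before. For Disjoint Transitivity, both coalitions follow their strategies throughout. A path from $A$ visits $B$. From that point on it is a path under the memoryless strategies of $D$, so it visits $E$.

For completeness, let $X$ be the set of atoms in a maximal consistent set. Let $T$ be the finite system of Definition~\ref{canonical} with $d=2|V|$ and one change: survival of $p$ requires $\iota(a)=p$, in place of $\iota(a)=\keep$, for all $a\in C_p$. Each $p\in X$ is true in $T$, witnessed by the strategies that always give instruction $p$. It remains to show that $T\vDash E\rhd_C G$ implies $E\rhd_C G\in X$.

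Fix witnessing strategies. Let $Y$ be the set of those $p\in X$ such that $C_p\subseteq C$ and all members of $C_p$ give instruction $p$ in states labeled $\bot$. Distinct atoms of $Y$ have disjoint coalitions. Start with $G_0=G$. As long as there is an unused $p\in Y$ with $B_p\subseteq G_j$, let $G_{j+1}=G_j\cup A_p$. Then $G_{j+1}\rhd_{C_p}G_j\in X$ by Augmentation. Let $G^*$ be the last set obtained. By Reflexivity, Disjoint Transitivity, and Monotonicity, $G^*\rhd_C G\in X$. By Monotonicity, it now suffices to show that $E\subseteq G^*$.

Suppose not. Take a periodic word that starts in $E\setminus G^*$ and lists all views outside $G^*$, each followed by $\bot$. Follow it in $T$ from a state without obligations. Let the agents outside $C$ give instruction $\keep$, and set every new counter to $2|V|$. An obligation for $p\notin Y$ does not survive the next $\bot$. An obligation for $p\in Y$ arises at a view of $A_p\setminus G^*$. Then $B_p\not\subseteq G^*$, so it does not survive a full period. Hence the path never enters the tour and never visits $G$, a contradiction.
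\end{proof}

\section{Conclusion}

Armstrong's axioms extend to pairs of agents with perfect recall, once Transitivity is replaced by Union and Relay. They extend to memoryless teams of any size, once Transitivity is restricted to disjoint coalitions. For eight agents with perfect recall they have no complete recursively enumerable extension, over all systems or over finite ones. Three agents already obey laws that the five axioms miss. The least number of agents for which validity is undecidable lies between three and eight, and its exact value remains open.

\begin{thebibliography}{99}
\bibitem{a74} W.~W. Armstrong. Dependency structures of data base relationships. \emph{IFIP Congress}, 580--583, 1974.
\bibitem{bb75} L.~Blum and M.~Blum. Toward a mathematical theory of inductive inference. \emph{Information and Control} 28, 1975.
\bibitem{bhkl08} S.~Butler, M.~Hajiaghayi, R.~Kleinberg, and T.~Leighton. Hat guessing games. \emph{SIAM Journal on Discrete Mathematics} 22, 2008.
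\bibitem{dn17} K.~Deuser and P.~Naumov. Navigability with imperfect information. arXiv:1707.08255, 2017.
\bibitem{dn18} K.~Deuser and P.~Naumov. Armstrong's axioms and navigation strategies. \emph{AAAI}, 2018. arXiv:1707.04106.
\bibitem{dn20} K.~Deuser and P.~Naumov. On composition of bounded-recall plans. \emph{Artificial Intelligence} 289, 2020.
\bibitem{dt11} C.~Dima and F.~L. \c{T}iplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.
\bibitem{fhlw17} R.~Fervari, A.~Herzig, Y.~Li, and Y.~Wang. Strategically knowing how. \emph{IJCAI}, 2017.
\bibitem{frs94} L.~Fortnow, J.~Rompel, and M.~Sipser. On the power of multi-prover interactive protocols. \emph{Theoretical Computer Science} 134, 1994.
\bibitem{hm90} J.~Y. Halpern and Y.~Moses. Knowledge and common knowledge in a distributed environment. \emph{Journal of the ACM} 37, 1990.
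\bibitem{j07} D.~Janin. On the (high) undecidability of distributed synthesis problems. \emph{SOFSEM}, 2007.
\bibitem{lw25} B.~Liu and Y.~Wang. Distributed knowing how. \emph{TARK}, EPTCS 437, 80--97, 2025.
\bibitem{nt18} P.~Naumov and J.~Tao. Strategic coalitions with perfect recall. \emph{AAAI}, 2018. arXiv:1707.04298.
\bibitem{p02} M.~Pauly. A modal logic for coalitional power in games. \emph{Journal of Logic and Computation} 12, 2002.
\bibitem{pr79} G.~L. Peterson and J.~H. Reif. Multiple-person alternation. \emph{FOCS}, 1979.
\bibitem{pr90} A.~Pnueli and R.~Rosner. Distributed reactive systems are hard to synthesize. \emph{FOCS}, 1990.
\bibitem{r67} H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\end{thebibliography}

\end{document}
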